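\documentclass[11pt]{article}
\usepackage[a4paper,left=28mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\half}{\tfrac{1}{2}}
\newcommand{\DI}{D_{\mathrm{I}}}
\newcommand{\DG}{D_{\mathrm{G}}}
\newcommand{\std}{_{\mathrm{std}}}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{thm}{Theorem}

\begin{document}

\begin{center}
{\large\bf Attractive Ising models fit every tree at least as well as\\ the Gaussian distribution with the same correlations}\\[3mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\small
\noindent{\bf Abstract:} We compare a palindromic Ising model having nonnegative interactions with the Gaussian distribution that has the same correlation matrix. For every tree or forest, the Ising model is at least as close to that independence structure, in Kullback--Leibler divergence, as the Gaussian distribution is. Equality holds only when both fit exactly. The graph of the Ising model, the number of variables and the strength of the dependences are unrestricted. The result follows from a determinantal lower bound for the normalising constant. This bound also shows that, for attractive Ising models with main effects of one sign, expectation propagation never overestimates the normalising constant, and the divergence from mutual independence is at most minus one half of the log-determinant of the correlation matrix. The sign conditions cannot be dropped.\\[1mm]

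\noindent{\bf Keywords:} Correlation inequality; Covariance selection; Deviance; Elimination scheme; Entropy; Expectation propagation; Ferromagnet; Logit regression; Palindromic distribution; Partition function; Tree.}

\subsection*{1 Introduction}

Since the work of Samuel Wilks in 1935, independence of Gaussian variables has been judged by determinants of correlation matrices. Arthur Dempster extended this in 1972 to the conditional independences of an undirected graph, and Wermuth (1976) set out the analogies between his models and log-linear models for contingency tables. For large sets of variables, the two theories differ greatly in what can be computed. The Gaussian measure of fit needs one determinant. The log-linear measure needs the entropy of a table with $2^d$ cells, even when all $d$ variables are binary.

One would therefore like to know what the Gaussian computation says about binary variables. Loh and Wainwright (2013) found graphs for which independences of binary variables show as zeros in the inverse covariance matrix. Wermuth and Marchetti (2017) studied palindromic Ising models, that is Ising models without main effects. They showed that Gaussian relations among correlations hold exactly when the graph is a hollow tree, built by attaching edges and cycles to each other at single nodes or edges. These results assume that the model has the special graph. In applications, such a graph is at best an approximation. If a Gaussian analysis of the correlations reports that a tree fits well, one needs to know whether the contingency table is also close to a tree model.

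We show that it is, for every palindromic Ising model with nonnegative interactions. Such models are called attractive or ferromagnetic. Let $\Sigma=(\rho_{ij})$ be the correlation matrix, $T$ any tree or forest on the variables and $\DI(T)$ the Kullback--Leibler divergence of the Ising model from the closest distribution with the independences of $T$. Then
\begin{equation}\label{Main}
\DI(T)\ \le\ \half\textstyle\sum_{ij\in T}\log(1-\rho_{ij}^2)-\half\log\det\Sigma .
\end{equation}
The right-hand side is the same divergence for a Gaussian distribution with correlation matrix $\Sigma$. The direction may be unexpected. For continuous variables with Gaussian margins, the maximum-entropy property makes $-\half\log\det\Sigma$ a {\em lower} bound for the divergence from mutual independence.

Inequality \eqref{Main} comes from a bound for the normalising constant, a quantity with its own long history. For attractive models it is hard to compute exactly, though it can be approximated by simulation; Jerrum and Sinclair (1993). Wainwright and Jordan (2006) bounded it from above with a log-determinant. Sudderth, Wainwright and Willsky (2007) conjectured, and Ruozzi (2012) proved, that the Bethe approximation of belief propagation bounds it from below. A second standard approximation accounts for the cycles of a graph by a Gaussian determinant. It is known as expectation propagation, or as the adaptive TAP or expectation consistent approximation; Minka (2001), Opper and Winther (2001, 2005). The sign of its error has been examined numerically for classification models by Nickisch and Rasmussen (2008), and with series expansions by Opper, Paquet and Winther (2013). We prove that it is a lower bound for attractive Ising models with main effects of one sign. We know of no earlier proof, even for models without main effects.

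Section 2 fixes the notation and states the one deep result on which we rely, an inequality of Ding, Song and Sun (2023). Section 3 starts with small tables and then shows how one binary response can be exchanged for a Gaussian one. It continues with the main theorems and their consequences for general Ising models and for model selection. Section 4 gives two illustrations and Section 5 a discussion. The longer proofs are in the appendices.

\subsection*{2 Notation and a needed previous result}

The variables $X_i$, for $i$ in the node set $N=\{1,\dots,d\}$, have levels $-1,1$. For a symmetric matrix $\Lambda=(\lambda_{ij})$ with zero diagonal, the palindromic Ising model is
$$
f(x)=\frac{2^{-d}}{Z(\Lambda)}\exp\Big(\sum_{i<j}\lambda_{ij}x_ix_j\Big),\qquad
Z(\Lambda)=2^{-d}\sum_x\exp\Big(\sum_{i<j}\lambda_{ij}x_ix_j\Big).
$$
It is {\em attractive} if all $\lambda_{ij}\ge0$. The variables have mean zero and unit variance. Their correlation matrix $\Sigma$ is positive definite, because every cell has positive probability. In an attractive model, an expansion of the exponential shows that all $\rho_{ij}\ge0$. Marginal and conditional distributions are written as $f_b$ and $f_{k|b}$, and the residual variance in the linear least-squares regression of $X_k$ on $X_b$ as $\sigma_{kk|b}$. The correlation matrix belonging to a covariance matrix $C$ is $C\std$, and $e_g$ is the $g$th unit vector.

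For any distribution $q$ on $\{-1,1\}^d$, let $I(q)=\sum_xq(x)\log\{2^dq(x)\}$ be its divergence from the uniform distribution. Since the divergence of $q$ from $f$ is nonnegative,
\begin{equation}\label{Gibbs}
\log Z(\Lambda)\ \ge\ \textstyle\sum_{i<j}\lambda_{ij}E_q(X_iX_j)-I(q),\qquad\text{with equality for } q=f .
\end{equation}
For two symmetric binary variables with correlation $r$, the value of $I$ is
$$
\iota(r)=\half(1+r)\log(1+r)+\half(1-r)\log(1-r),
$$
and \eqref{Gibbs} becomes
\begin{equation}\label{Cosh}
\log\cosh y\ \ge\ yr-\iota(r)\qquad\text{for all real } y \text{ and } |r|<1 .
\end{equation}
For two Gaussian variables, the divergence from independence is larger by
\begin{equation}\label{Psi}
\psi(r)=-\half\log(1-r^2)-\iota(r)=\sum_{n\ge2}\frac{n-1}{n(2n-1)}\,r^{2n}.
\end{equation}
The series shows that $\psi$ is even and convex, and positive for $r\neq0$.

A {\em forest} $T$ is a graph on $N$ without cycles. It need not be connected, and it need not be related to the graph of $f$. Among the distributions that factorise according to $T$, the closest to $f$ retains the two-way margins on the edges of $T$; Chow and Liu (1968). The same is true for the Gaussian distribution with correlation matrix $\Sigma$. The two minimal divergences are
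\begin{equation}\label{DefD}
\DI(T)=I(f)-\sum_{ij\in T}\iota(\rho_{ij}),\qquad
\DG(T)=-\half\log\det\Sigma+\half\sum_{ij\in T}\log(1-\rho_{ij}^2).
\end{equation}

Finally, let $M(h)=E\exp(h\T X)$ be the moment generating function of a palindromic Ising model. It is even, and $M(h)\ge1$ by Jensen's inequality. The gradient $m(h)$ and the Hessian $V(h)$ of $\log M$ are the mean vector and the covariance matrix after main effects $h$ have been added to the model. We write $h\ge0$ if no element of $h$ is negative.

\begin{thm}\label{DSS}{\rm Ding, Song and Sun (2023, Theorem 1.1).} For an attractive palindromic Ising model, every node $i$, every $h\ge0$ and every real vector $y$,
$$ m_i(y+h)-m_i(y-h)\ \le\ m_i(h)-m_i(-h). $$
\end{thm}

We use the theorem only in the following local form. For directions $y\ge0$, part $(i)$ is due to Griffiths, Hurst and Sherman (1970). We need it for regression residuals, whose coefficients have both signs.

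\begin{prop}\label{Loewner} For an attractive palindromic Ising model, $h\ge0$ and any real vector $y$: $(i)$ the second derivative of each $m_i$ at $h$ in direction $y$ is nonpositive; $(ii)$ the variance $y\T V(th)y$ is nonincreasing in $t\ge0$.
\end{prop}

\begin{proof} As $m$ is odd, Theorem \ref{DSS} reads $m_i(h+y)+m_i(h-y)\le2m_i(h)$. Replacing $y$ by $\varepsilon y$ and letting $\varepsilon\to0$ gives $(i)$. The third derivatives of $\log M$ are symmetric, so the derivative of $y\T V(th)y$ is $\sum_ih_i\,y\T\nabla^2m_i(th)\,y$. This is nonpositive by $(i)$.
\end{proof}

\subsection*{3 On Gaussian bounds for Ising models}

\subsubsection*{\small 3.1 Two and three variables}

For two variables and the forest without edges, $\DG-\DI=\psi(\rho_{12})$. This is of order $\rho_{12}^4$ near independence, while both divergences are of order $\rho_{12}^2$. Hence the right-hand side of \eqref{Main} cannot be multiplied by any constant smaller than one.

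Three variables suffice to show that signs matter. Let all three interactions equal $\lambda$ and let $\lambda\to-\infty$. The limit is uniform on the six cells in which the levels are not all equal. Its correlations are $-1/3$ and $\det\Sigma=16/27$. For the forest without edges,
$$ \DI\to\log(4/3)=0.288,\qquad \DG\to\half\log(27/16)=0.262, $$
so that \eqref{Main} fails when $-\lambda$ is large.

In the same model, given $X_3=1$, the pair $(X_1,-X_2)$ has a positive interaction and main effects of opposite signs. Its limit is uniform on three cells, with correlation $1/2$. The divergence from independence is then $\frac13\log(27/16)=0.174$, against the Gaussian value $\half\log(4/3)=0.144$. Thus a condition on the signs of the main effects will be needed in Section 3.4.

\subsubsection*{\small 3.2 Exchanging one binary response for a Gaussian one}

Both divergences in \eqref{DefD} can be decomposed along a single-node elimination scheme. This does not lead directly to a comparison, because marginalising over a binary variable with four or more neighbours creates higher-order interactions. Marginalising over a Gaussian variable creates only 2-factor interactions. We therefore make each response Gaussian just before it is eliminated, and choose its concentration so that the error has a known sign. The pattern is borrowed from the capacity method of Gurvits (2008) for permanents: remove one variable at a time, stay within a class of functions, and pay at each step by a univariate inequality. Our univariate inequality is the following; it is proven in App.~A.

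\begin{prop}\label{Key} For an attractive palindromic Ising model, a node $g$ and $h\ge0$, let
$$ U=\tanh^{-1}m_g(h),\qquad v=h\T m(h)-U\tanh U . $$
Then $U\ge0$ and, for all real $t$,
\begin{equation}\label{KeyEq}
\frac{M(th)}{M(h)}\ \le\ \frac{\cosh(tU)}{\cosh U}\,\exp\{\half v(t^2-1)\}.
\end{equation}
Equality for all $t$ is possible only if $h$ is a multiple of $e_g$.
\end{prop}

In words, the linear predictor $h\T X$ is compared with one that consists of the single binary regressor $X_g$ and Gaussian noise. The two sides of \eqref{KeyEq} touch at $t=\pm1$, the two levels of a binary response.

To describe one elimination step, let $R=(r_{ij})$ be any positive definite correlation matrix, not necessarily one of binary variables, and put
$$ F(\Lambda,R)=\log Z(\Lambda)-\textstyle\sum_{i<j}\lambda_{ij}|r_{ij}| . $$
For an attractive model and its own correlation matrix, \eqref{Gibbs} gives $F(\Lambda,\Sigma)=-I(f)$. The next result is derived from Proposition \ref{Key} in App.~B.

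\begin{prop}\label{Elim} Let $\Lambda$ be attractive, let $k\ne g$ be two nodes and let $b=N\setminus\{k\}$. For every positive definite correlation matrix $R$, there is an attractive interaction matrix $\Lambda'$ on $b$ such that
$$ F(\Lambda,R)\ \ge\ F(\Lambda',R_{bb})+\half\log(\det R/\det R_{bb})+\psi(r_{kg}). $$
The inequality is strict if $\lambda_{kj}>0$ for some $j\neq g$.
\end{prop}

\subsubsection*{\small 3.3 The main results for palindromic Ising models}

Applying Proposition \ref{Elim} to the outer nodes of a tree, one after the other, gives the two main theorems. Their proofs are in App.~C.

\begin{thm}\label{Var} For every attractive palindromic Ising model, every forest $T$ and every positive definite correlation matrix $R$,
\begin{equation}\label{VarEq}
\log Z(\Lambda)\ \ge\ \sum_{i<j}\lambda_{ij}|r_{ij}|+\half\log\det R+\sum_{ij\in T}\psi(r_{ij}).
\end{equation}
\end{thm}

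\begin{thm}\label{Dev} For every attractive palindromic Ising model and every forest $T$,
$$\DI(T)\le\DG(T).$$
Equality holds if and only if $\lambda_{ij}=0$ for all pairs that are uncoupled in $T$, and then both sides are zero.
\end{thm}

By \eqref{DefD}, the best-fitting tree is the same for both distributions, a spanning tree of maximal correlations. Theorem \ref{Dev} adds that its error for the binary variables is bounded with a single determinant.

Without the absolute values and the last sum, the right-hand side of \eqref{VarEq} is concave in $R$. Its maximum is at the Gaussian distribution with unit variances and off-diagonal concentrations $-\lambda_{ij}$. This is a version of the spherical model of Berlin and Kac (1952) with one constraint for each node. So the spherical approximation to $\log Z$ is a lower bound on every graph.

Stopping after one elimination step compares a logit regression with the corresponding linear regression. Dropping all regressors, or all but one, costs no more in the former than in the latter.

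\begin{coro}\label{Regr} In an attractive palindromic Ising model, for $b=N\setminus\{k\}$ and $g\in b$,
$$ E\log(f_{k|b}/f_{k})\le-\half\log\sigma_{kk|b},\qquad
E\log(f_{k|b}/f_{k|g})\le\half\log(\sigma_{kk|g}/\sigma_{kk|b}). $$
\end{coro}

\begin{proof} Take $R=\Sigma$ in Proposition \ref{Elim}. By \eqref{Gibbs}, $F(\Lambda',\Sigma_{bb})\ge-I(f_b)$. Hence $I(f)-I(f_b)\le-\half\log\sigma_{kk|b}-\psi(\rho_{kg})$. The two expectations are $I(f)-I(f_b)$ and $I(f)-I(f_b)-\iota(\rho_{kg})$, so both claims follow with \eqref{Psi}.
\end{proof}

\subsubsection*{\small 3.4 From palindromic to general Ising models}

A general Ising model has $\sum_i\lambda_ix_i$ added to the exponents of $f$ and of $Z$, so that its margins may be skewed. Switching all levels turns nonpositive main effects into nonnegative ones, so the next result covers main effects of either common sign.

\begin{coro}\label{General} Let all $\lambda_{ij}\ge0$ and all $\lambda_i\ge0$. For every $\mu\in(-1,1)^d$ and every positive definite matrix $C$ with $c_{ii}=1-\mu_i^2$,
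\begin{equation}\label{EP}
\log Z\ \ge\ \sum_i\lambda_i\mu_i+\sum_{i<j}\lambda_{ij}(\mu_i\mu_j+c_{ij})-\sum_i\iota(\mu_i)+\half\log\det C\std .
\end{equation}
In particular, with $P$ the correlation matrix of the model,
$$ E\log\{f/(f_1\cdots f_d)\}\ \le\ -\half\log\det P . $$
\end{coro}

\begin{proof} Following Griffiths (1967), add a node $0$ with $\lambda_{0i}=\lambda_i$. This gives an attractive palindromic model with the same $Z$. Let $r_{0i}=\mu_i$ and $r_{ij}=\mu_i\mu_j+c_{ij}$. Then $R$ is a positive definite correlation matrix with $\det R=\det C=\det C\std\prod_i(1-\mu_i^2)$. Theorem \ref{Var}, for the star with centre $0$, gives \eqref{EP}. When $\mu$ and $C$ are the moments of the model, the first two sums add to $\log Z+I(f)$, and $I(f)-\sum_i\iota(\mu_i)$ is the divergence from mutual independence.
\end{proof}

For diagonal $C$, inequality \eqref{EP} is the classical mean-field bound. The value returned by expectation propagation at any of its fixed points is the right-hand side of \eqref{EP} for some $\mu$ and $C$; see App.~D. Hence it never exceeds $\log Z$. By Theorem \ref{Var}, the same holds for the spanning-tree refinement of Opper and Winther (2005), in palindromic models and at fixed points with zero means.

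The bound also survives the passage to infinite lattices, at all temperatures.

\begin{coro} Consider a translation-invariant Gibbs measure on $\mathbb Z^\nu$ for translation-invariant, nonnegative interactions of finite range and a nonnegative main effect. Let $\mu$ be its mean and $S$ the density of the absolutely continuous part of the spectral measure of its correlations, relative to the uniform distribution $d\omega$ on the torus. Then its entropy per node is at least
$$ \log2-\iota(\mu)+\half\textstyle\int\log S(\omega)\,d\omega . $$
\end{coro}

\begin{proof} Apply \eqref{EP} to the model on a cube with $d$ nodes, taking the means and covariances from the Gibbs measure. Order the nodes lexicographically. Then $\det C\std$ is a product of residual variances. Each is at least the residual variance given the whole lexicographic past, which is $\exp\int\log S\,d\omega$; Helson and Lowdenslager (1958). Divide by $d$ and let the cube grow. By the variational principle, Georgii (2011, Ch.~15), $d^{-1}\log Z$ tends to the mean exponent per node plus the entropy per node minus $\log2$.
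\end{proof}

\subsubsection*{\small 3.5 Model selection and the accuracy of the bound}

Because $R$ is arbitrary in Theorem \ref{Var}, the comparison also holds for observed tables, whatever distribution generated them. Let $\hat R=n^{-1}\sum xx\T$ be computed from $n$ binary observations $x$, and assume that it is positive definite. Let the graph $G$ contain the forest $T$, and let $\hat r_{ij}\ge0$ on the edges of $T$.

\begin{coro} The likelihood-ratio statistic for $T$ against $G$ within attractive palindromic Ising models is at most the one for $T$ against $G$ within mean-zero Gaussian models, computed from the same data.
\end{coro}

\begin{proof} The Gaussian estimate $R$ for $G$ agrees with $\hat R$ on the diagonal and on the edges of $G$; Dempster (1972). The Gaussian statistic is $n\{\sum_T\log(1-\hat r_{ij}^2)-\log\det R\}$. Apart from a constant, the Ising log-likelihood per observation is $\sum\lambda_{ij}\hat r_{ij}-\log Z(\Lambda)$. Its maximum for $T$ is $\sum_T\iota(\hat r_{ij})$. For an attractive model on $G$, it is at most $-\half\log\det R-\sum_T\psi(\hat r_{ij})$ by Theorem \ref{Var}. Subtract, multiply by $2n$ and use \eqref{Psi}.
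\end{proof}

The loss in Theorem \ref{Var} is small when the dependence is spread over many weak interactions.

\begin{prop}\label{TwoSided} Let $\Lambda$ be attractive with largest eigenvalue below one. Let $C=\sum_{n\ge0}\Lambda^n$ and $\varepsilon_i=c_{ii}-1$. Then $\log Z(\Lambda)$ and the bound \eqref{VarEq} for $R=C\std$ both lie between
$$ \half\log\det C-\half\textstyle\sum_i\varepsilon_i^2\qquad\text{and}\qquad\half\log\det C . $$
\end{prop}

\begin{proof} Expand the exponential in $Z(\Lambda)$. All coefficients are nonnegative, and no moment of a symmetric binary variable exceeds that of a standard Gaussian variable. Hence $Z(\Lambda)\le(\det C)^{1/2}$. Next, $c_{ij}\ge0$, $\sum_j\lambda_{ij}c_{ij}=\varepsilon_i$ and $(c_{ii}c_{jj})^{-1/2}\ge1-\half(\varepsilon_i+\varepsilon_j)$. These give $\sum_{i<j}\lambda_{ij}r_{ij}\ge\half\sum_i\varepsilon_i(1-\varepsilon_i)$. Finally, $\log\det R\ge\log\det C-\sum_i\varepsilon_i$ and $\psi\ge0$.
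\end{proof}

\subsection*{4 A small table and a large one}

Wermuth and Marchetti (2017, Section 3.2) give an attractive palindromic model for four variables in which only the pair $1,2$ is uncoupled. With the lower level written as $0$, one half of the table is
$$
{\small\left[\begin{array}{rrrrrrrrr}
x_1x_2x_3x_4:&0000&1000&0100&1100&0010&1010&0110&1110\\
302\,f(x):&100&20&5&1&12&8&3&2
\end{array}\right]}.
$$
The correlations are substantial, between $0.52$ and $0.85$. For four forests, \eqref{DefD} gives
\begin{center}\small
\begin{tabular}{lcccc}\hline
edges of $T$ & none & $13,\,23,\,34$ & $13,\,24,\,34$ & $14,\,24,\,34$\\ \hline
$\DI(T)$ & 0.901 & 0.279 & 0.080 & 0.039\\
$\DG(T)$ & 1.212 & 0.475 & 0.101 & 0.048\\ \hline
\end{tabular}
\end{center}
The last column is the best-fitting tree. The correlations alone guarantee that it loses at most $0.048$, and the true loss is $0.039$.

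For a large table, take the complete graph with all $\lambda_{ij}=\beta/d$ and $0<\beta<1$. Then $\varepsilon_i=O(1/d)$ in Proposition \ref{TwoSided}. As $d$ grows, $\log Z$ and our bound have the common limit $-\half\{\beta+\log(1-\beta)\}$. The mean-field bound is zero here, and the Bethe bound is $\binom d2\log\cosh(\beta/d)$, with limit $\beta^2/4$. The errors of these two bounds become arbitrarily large as $\beta$ approaches one.

\subsection*{5 Discussion}

Exact linear relations for binary variables need special graphs. We have shown that a one-sided relation needs no condition on the graph at all. For attractive palindromic Ising models, an analysis of the correlations may overstate the lack of fit of a tree, but it cannot understate it. For skewed margins generated by main effects of one sign, the same is true for mutual independence.

The bounds complement the theorem of Ruozzi (2012). His permits main effects of arbitrary signs, which Section 3.1 rules out here. In return, the determinant retains the contribution of the cycles, which the Bethe bound misses in the second example of Section 4.

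One question is left open. We expect that Theorem \ref{Dev} remains true when the fitted forest is replaced by a hollow tree, but we have not proved this. A response in a cycle has two regressors. Making it Gaussian calls for a negative correction to their interaction, and the remaining model need not be attractive.

\subsection*{Appendix A: Proof of Proposition \ref{Key}}

Both sides of \eqref{KeyEq} are even and continuous in $t$, so we fix $t>0$. For a vector $p$, let
$$ Q(p)=\log M(tp)-\log M(p)-\half(t^2-1)\,p\T m(p). $$
Since $M(\gamma e_g)=\cosh\gamma$, inequality \eqref{KeyEq} says that $Q(h)\le Q(Ue_g)$. We join $Ue_g$ to $h$ by a path on which the mean of $X_g$ is constant, and show that $Q$ does not increase along it.\\[-2mm]

\noindent{\bf\textit{\small The path.}} Write $h=a+h_ge_g$ with $a_g=0$, and put $u(s)=\tanh^{-1}m_g(sa)$. A main effect at $g$ only shifts the logit of $X_g$, so that
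\begin{equation}\label{Logit}
m_g(sa+\gamma e_g)=\tanh\{u(s)+\gamma\}.
\end{equation}
In particular, $u(0)=0$ and $U=u(1)+h_g$.

By \eqref{Logit}, the second derivative of $m_g$ at $sa$ in direction $a-u'(s)e_g$ is $\{1-m_g(sa)^2\}u''(s)$. Proposition \ref{Loewner}$(i)$ therefore shows that $u$ is concave for $s\ge0$. Also $|u|\le\sum_j\lambda_{gj}$, because $m_g(sa)$ is an average of values of $\tanh(\sum_j\lambda_{gj}x_j)$. A bounded concave function on $[0,\infty)$ is nondecreasing. Thus $u'$ is nonnegative and nonincreasing, $U\ge0$, and
$$ p(s)=sa+\{U-u(s)\}e_g,\qquad 0\le s\le1, $$
is a path of nonnegative vectors from $Ue_g$ to $h$.

Now fix $s\in(0,1]$ and write $p=p(s)$. For $\theta>0$ and $z\ge0$, define
$$ y_\theta=a-u'(s\theta)e_g,\qquad \Delta_\theta(z)=y_\theta\T m(zp). $$
The tangent of the path at $s$ is $y_1$, and $\Delta_\theta(0)=0$.\\[-2mm]

\noindent{\bf\textit{\small The slopes of $\Delta_\theta$.}} We have $p=sy_\theta+we_g$, where $w=U-u(s)+su'(s\theta)\ge0$. The number $y_\theta\T V(zp)e_g$ is the derivative of $m_g$ at $zp$ in direction $y_\theta$, and can be read from \eqref{Logit}. Hence
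$$ \Delta_\theta'(z)=y_\theta\T V(zp)\,p
= s\,y_\theta\T V(zp)\,y_\theta+w\,\{u'(sz)-u'(s\theta)\}\{1-m_g(zp)^2\}. $$
The first term is nonincreasing in $z$ by Proposition \ref{Loewner}$(ii)$. The second is nonnegative for $z\le\theta$, zero at $z=\theta$ and nonpositive for $z\ge\theta$. Therefore
\begin{equation}\label{Slope}
\Delta_\theta'(z)\ge\Delta_\theta'(\theta)\ \text{ for } z\le\theta,\qquad
\Delta_\theta'(z)\le\Delta_\theta'(\theta)\ \text{ for } z\ge\theta .
\end{equation}

\noindent{\bf\textit{\small The average slopes.}} Integrating the first part of \eqref{Slope} gives $\Delta_\theta(\theta)/\theta\ge\Delta'_\theta(\theta)$. Integrating the second part then gives
\begin{equation}\label{Ratio}
\Delta_\theta(z)/z\le\Delta_\theta(\theta)/\theta\qquad\text{for } z\ge\theta .
\end{equation}
For $\theta<1$, write
$$ \Delta_1(z)=\Delta_\theta(z)+\{u'(s\theta)-u'(s)\}\,m_g(zp). $$
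The factor in braces is nonnegative. By Proposition \ref{Loewner}$(i)$, $m_g(zp)$ is concave in $z$, and it vanishes at zero, so $m_g(\theta p)/\theta\ge m_g(p)$. Together with \eqref{Ratio} at $z=1$, this gives
\begin{equation}\label{Ratio2}
\Delta_1(\theta)/\theta\ge\Delta_1(1)\qquad\text{for } 0<\theta<1 .
\end{equation}

\noindent{\bf\textit{\small The change of $Q$.}} Differentiation along the path gives
\begin{align*}
\frac{d}{ds}Q\{p(s)\}&=t\Delta_1(t)-\Delta_1(1)-\half(t^2-1)\{\Delta_1(1)+\Delta_1'(1)\}\\
&=\int_1^t z\,\big[\{\Delta_1(z)/z-\Delta_1(1)\}+\{\Delta_1'(z)-\Delta_1'(1)\}\big]\,dz .
\end{align*}
By \eqref{Slope} and \eqref{Ratio} with $\theta=1$, and by \eqref{Ratio2}, both terms in braces are nonnegative for $z<1$ and nonpositive for $z>1$. The integral is thus nonpositive whether $t<1$ or $t>1$. This proves \eqref{KeyEq}.\\[-2mm]

\noindent{\bf\textit{\small Equality.}} Suppose that \eqref{KeyEq} is an equality for all $t$. As $\log M(th)$ and $\log\cosh(tU)$ grow at most linearly, $v=0$. Then $M(th)=\cosh(tU)$, so that $h\T X$ takes only the values $\pm U$. All cells have positive probability, hence $h$ has at most one nonzero element. If this were $h_j$ with $j\ne g$, we would have $U=h_j$ and also $\tanh U=m_g(h)=\rho_{gj}\tanh h_j$. This contradicts $|\rho_{gj}|<1$. \qed

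\subsection*{Appendix B: Proof of Proposition \ref{Elim}}

Let $M$ and $m$ refer to the palindromic Ising model on $b$ with interactions $\Lambda_{bb}$, and let $\ell=\Lambda_{bk}$. Since $M$ is even, $Z(\Lambda)=Z(\Lambda_{bb})M(\ell)$. Put
$$ \rho=|r_{kg}|,\qquad c=\psi'(\rho)\ge0,\qquad h=\ell+ce_g\ge0, $$
and take $U$ and $v$ from Proposition \ref{Key}. With main effects $h$, the variable $X_g$ has mean $\tanh U$. Averaging $\exp(-cX_g)$ in that distribution gives
\begin{equation}\label{Shift}
M(\ell)=M(h)\cosh(U-c)/\cosh U .
\end{equation}

\noindent{\bf\textit{\small The Gaussian response.}} Define $\mu\in[0,1)$ by $U=\mu/(1-\mu^2)$, and set $\kappa=1/(1-\mu^2)$ and $\delta=v+\kappa$. Integration of \eqref{KeyEq} gives
\begin{equation}\label{Integral}
\frac{1}{\sqrt{2\pi}}\int M(th)\,e^{-\delta t^2/2}\,dt\ \le\ \frac{M(h)}{\cosh U}\,e^{-v/2}\,\kappa^{-1/2}\,e^{U^2/(2\kappa)} .
\end{equation}
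The left-hand side is thus finite, and $M\ge1$ forces $\delta>0$. By integrating over $t$ first, one sees that it equals
$$ \delta^{-1/2}\,e^{h\T h/(2\delta)}\,Z(\Lambda')/Z(\Lambda_{bb}),\qquad\text{where } \lambda'_{ij}=\lambda_{ij}+h_ih_j/\delta\ \text{ for } i\ne j \text{ in } b . $$
The matrix $\Lambda'$ is attractive. Abbreviate
$$ A=h\T h/(2\delta)+\half(\delta-1-\log\delta). $$
Take logarithms in \eqref{Integral}, add $\half(\delta-1)$ to both sides, and use \eqref{Shift} and $\kappa-1=U^2/\kappa=U\mu$. The result is
$$ \log Z(\Lambda')+A-\log Z(\Lambda)\ \le\ U\mu+\half\log(1-\mu^2)-\log\cosh(U-c). $$
By \eqref{Cosh}, with $y=U-c$ and $r=\mu$, the right-hand side is at most $c\mu-\psi(\mu)$. This is at most $c\rho-\psi(\rho)$, because $\psi$ is convex and $\psi'(\rho)=c$. Hence
\begin{equation}\label{Step1}
\log Z(\Lambda)\ \ge\ \log Z(\Lambda')+A-c\rho+\psi(\rho).
\end{equation}
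If $\lambda_{kj}>0$ for some $j\ne g$, then $h$ is not a multiple of $e_g$. By continuity, \eqref{KeyEq} is then strict on an interval, so that \eqref{Integral} and \eqref{Step1} are strict.\\[-2mm]

\noindent{\bf\textit{\small The linear regression.}} Let $r=R_{bk}$ and $\sigma^2=1-r\T R_{bb}^{-1}r=\det R/\det R_{bb}$. Let $\tilde h_i=h_i$ if $r_i\ge0$, and $\tilde h_i=-h_i$ otherwise. Completing a square, and using $\log x\le x-1$, gives
$$ \sum_{i\in b}h_i|r_i|=\tilde h\T r\le\frac{\tilde h\T R_{bb}\tilde h}{2\delta}+\frac{\delta}{2}(1-\sigma^2),\qquad
\half\log\sigma^2\le\half(\delta\sigma^2-1-\log\delta). $$
We add these two inequalities and use $\tilde h_i\tilde h_jr_{ij}\le h_ih_j|r_{ij}|$. With all sums taken within $b$,
$$ \sum_i\lambda_{ik}|r_{ik}|+c\rho+\half\log\sigma^2\ \le\ A+\sum_{i<j}(\lambda'_{ij}-\lambda_{ij})|r_{ij}| . $$
Inserting this lower bound for $A$ into \eqref{Step1} gives $F(\Lambda,R)\ge F(\Lambda',R_{bb})+\half\log\sigma^2+\psi(\rho)$, as claimed. \qed

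\subsection*{Appendix C: Proofs of Theorems \ref{Var} and \ref{Dev}}

\begin{proof}[Proof of Theorem \ref{Var}] The claim is that $F(\Lambda,R)\ge\half\log\det R+\sum_T\psi(r_{ij})$. Since $\psi\ge0$, we may add edges to $T$ until it is a spanning tree. For $d=1$, both sides are zero. For $d>1$, let $k$ be an outer node of $T$ and $g$ its only neighbour in $T$. Apply Proposition \ref{Elim}, and then the induction hypothesis to $\Lambda'$, $R_{bb}$ and the tree without $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Dev}] By \eqref{Psi}, \eqref{DefD} and $F(\Lambda,\Sigma)=-I(f)$,
$$ \DG(T)-\DI(T)=F(\Lambda,\Sigma)-\half\log\det\Sigma-\textstyle\sum_{ij\in T}\psi(\rho_{ij}), $$
which is nonnegative by Theorem \ref{Var}.

For the equality case, first let $T$ be a spanning tree, with outer node $k$, its neighbour $g$ and $b=N\setminus\{k\}$. If $\lambda_{kj}>0$ for some $j\neq g$, then the first step in the proof of Theorem \ref{Var} is strict, and $\DI(T)<\DG(T)$. Otherwise, $X_k$ is $X_g$ times an independent sign with mean $\rho_{kg}=\tanh\lambda_{kg}$, and $f_b$ is the Ising model with interactions $\Lambda_{bb}$. In that case,
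$$ I(f)=I(f_b)+\iota(\rho_{kg}),\qquad\det\Sigma=(1-\rho_{kg}^2)\det\Sigma_{bb}, $$
so that removing $k$ changes neither divergence. By induction, equality holds exactly when all nonzero interactions belong to edges of $T$. Both divergences are then zero, and $\rho_{ij}=\tanh\lambda_{ij}$ on the edges of $T$.

Finally, extend a general forest $T$ to a spanning tree $T'$. By the first display, equality holds for $T$ exactly when it holds for $T'$ and $\rho_{ij}=0$ on the added edges. By the case just treated, this means that all nonzero interactions belong to edges of $T$. The divergences for $T$ then equal those for $T'$, which are zero.
\end{proof}

\subsection*{Appendix D: On expectation propagation}

In the formulation of Opper and Winther (2005), one selects a vector $\phi(x)$ of statistics. It contains all $x_i$ and $x_i^2$ and, in the spanning-tree version, the products $x_ix_j$ for the edges of $T$. With $L(x)$ denoting the exponent of the Ising model, three distributions are formed:
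$$ q_1\propto e^{\alpha\T\phi}\ \text{ on }\{-1,1\}^d,\qquad q_2\propto e^{L+\gamma\T\phi}\ \text{ on }\mathbb R^d,\qquad q_3\propto e^{(\alpha+\gamma)\T\phi}\ \text{ on }\mathbb R^d . $$
At a fixed point, $\phi$ has the same mean in all three. With normalising constants $Z_1,Z_2,Z_3$, the first scaled by $2^{-d}$ like $Z$, the approximation to $\log Z$ is $\log(Z_1Z_2/Z_3)$.

Write each of the three logarithms as a mean exponent plus an entropy. The terms in $\alpha$ and $\gamma$ cancel. What remains is $E_{q_2}(L)-I(q_1)$, plus the Gaussian entropy of $q_2$, minus that of $q_3$. Let $\mu$ and $C$ be the mean and the covariance matrix of $q_2$. Without a tree, this expression is the right-hand side of \eqref{EP}. With a tree, no main effects and $\mu=0$, it is the right-hand side of \eqref{VarEq} for $R=C$, with the absolute values removed.

{\small

}
\end{document}
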